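# Certified Unlearning without Access to Source Data or Its Class Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Basaran et al. (2025) certify data removal without the source data by taking a Newton step with the Hessian of a surrogate dataset. Their noise grows with the total variation distance between source and surrogate, which they estimate heuristically from the trained classifier. We determine how much of this cost is avoidable under label shift, the shift in most of their real-data experiments. We prove that, given the class-conditional distributions, an $L_2$-regularized softmax classifier with a bias term stably determines its training class proportions. The stability constant does not depend on those distributions, the dimension or the number of classes. Reweighting the surrogate then removes label shift from the certificate. Suppose that $m$ of $n$ samples are deleted, the regularization is $\lambda$, and the surrogate has $N$ samples from each of a fixed number of classes. Under arbitrary unknown label shift, our update is within $O(m/(\lambda^3 n\sqrt N))$ of retraining, to first order in $m/n$. For five or more classes, we prove that no estimator improves this by more than a factor $O(\log^2(1/\lambda))$. We also determine, up to logarithms, the effects of class imbalance and of shift within classes.

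## 1. Introduction

Certified unlearning removes samples from a trained model so that the result is statistically indistinguishable from retraining. The usual mechanism approximates the retrained model by a Newton step and adds Gaussian noise proportional to a bound $\Delta$ on the approximation error (Guo et al., 2020; Sekhari et al., 2021). The Newton step needs the Hessian of the training data, which may no longer exist when a request arrives.

Basaran et al. (2025) use a surrogate dataset in its place. Let $\mu$ and $\nu$ be the source and surrogate distributions. For a linear classifier with bounded features and regularization $\lambda$, two datasets of size $n$, and $m\ll\lambda n$ deletions, their bound has worst-case order

$$
\frac{m}{\lambda n}\left(\frac{\mathrm{TV}(\mu,\nu)}{\lambda}+\frac{m}{\lambda^2 n}\right). \tag{1}
$$

The first term does not shrink as the surrogate grows, and it depends on the unavailable source distribution. They estimate it, without a guarantee, by treating the classifier as an energy-based model of its inputs.

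Their CIFAR-10, Caltech256 and StanfordDogs experiments split one dataset into two parts with Dirichlet-distributed class proportions. The parts differ in how often each class occurs, and agree within each class. This leads to our question:

- *How much of the distance between source and surrogate can be read from the trained classifier and corrected, so that it need not be covered by noise?*

**Main Result.** Consider softmax regression with $K$ classes and $N$ surrogate samples per class. Let $\tau$ bound the average total variation distance *within* classes, so that $\tau=0$ under pure label shift. Let $\pi_0\ge0$ be a lower bound on the otherwise unknown source class proportions. For every fixed $K\ge5$ and sufficiently small $m/n$, the best possible error bound is

$$
\Delta=\widetilde\Theta\left(\frac{m}{\lambda n}\,\min\left\{1,\ \frac{\tau+N^{-1/2}}{\lambda(\lambda+\pi_0)}\right\}\right), \tag{2}
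$$

where the tilde hides at most a factor $\log^2(1/\lambda)$. Theorems 4.3 and 5.1 give the parameter ranges. The distance between the two label distributions does not appear.

**Contributions.**

- We prove that two vectors of class proportions that both make a model stationary up to error $r$ are within $O(r/\lambda)$ of each other. This requires no assumption on accuracy, calibration or the confusion matrix.
- We give a certified mechanism with a finite-sample, dimension-free bound $\Delta$ that holds for all requests simultaneously.
- We prove nearly matching lower bounds for all estimators, with i.i.d. source data and weights revealed exactly. With $K\ge5$ and no promise on the proportions, improving the trivial bound $m/(\lambda n)$ by a large constant takes $\widetilde\Theta(\lambda^{-4})$ samples per class.
- We separate two classes from three. The amplification of $\tau$ by $1/(\lambda+\pi_0)$ is absent for $K=2$ and, up to a logarithm, unavoidable for every $K\ge3$.

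## 2. Related Works

***Certified and Source-Free Unlearning.*** We use the definition of Sekhari et al. (2021) and the surrogate Newton step of Basaran et al. (2025). Ahmed et al. (2025) estimate the retain Hessian from the forget set, assuming that the two sets have similar loss differences. Xie et al. (2026) obtain minimax rates for least squares given a random subsample of the retained data, so their auxiliary data has no shift. Radić et al. (2026) prove lower bounds for forget-only unlearning from datasets that share a trained model but have different retrained models. Our lower bounds use the same two-point principle, and must also make a labeled surrogate uninformative.

***Estimating Class Proportions.*** Standard label-shift estimators use unlabeled samples from the distribution whose proportions are sought. They need an invertible confusion matrix or linearly independent class conditionals (Lipton et al., 2018; Garg et al., 2020). We have neither such samples nor such a condition.

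The closest idea is due to Zhu et al. (2023), who estimate a model's training prior as the stationary distribution of its soft confusion matrix. Their equation is the unregularized form of the bias coordinate of ours. Their derivation treats the model's output as the true posterior, and their error bound is stated with an unspecified constant. A stationary distribution can be arbitrarily ill-conditioned when the chain mixes poorly. By using all coordinates of the gradient, we avoid any mixing assumption.

***Optimality Conditions.*** Balle et al. (2022) use stationarity to reconstruct a training point when all the others are known. Our Lemma A.1 is an elementary quantitative relative of minority collapse, in which rare classes receive nearly equal weights (Fang et al., 2021). Our instances use the dual representation of regularized logistic regression (Jaakkola & Haussler, 1999). To our knowledge, Theorem 4.2 and the rate (2) are new.

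## 3. Preliminaries and Problem Formulation

**Model.** Features lie in $\mathcal X=\{x\in\mathbb R^d: x_1=1,\ \|x\|\le R\}$, where the first coordinate supplies the bias. A model is a matrix $W\in\mathbb R^{K\times d}$ with rows $w_k$, and it predicts $p(x)=\mathrm{softmax}(Wx)$. For a distribution or dataset $\mu$ and $0<\lambda\le1$, let

$$
\mathcal L(\mu,W)=\mathbb E_{(x,y)\sim\mu}[-\log p_y(x)]+\tfrac\lambda2\|W\|_F^2 .
$$

The cross-entropy of one sample has gradient $g_W(x,y)=(p(x)-e_y)x^\top$. Its Hessian $h_W(x)$ maps $V$ to $(\mathrm{diag}\,p-pp^\top)Vxx^\top$. Write $\|V\|_{2,1}$ for the sum of the Euclidean norms of the rows of $V$. Then $\|V\|_F\le\|V\|_{2,1}\le\sqrt K\|V\|_F$, and

$$
\|g_W\|_{2,1}\le2R,\qquad \langle V,h_WV\rangle=\mathrm{Var}_{k\sim p(x)}[(Vx)_k],\qquad \mathrm{tr}\,h_W=(1-\|p\|^2)\|x\|^2\le R^2. \tag{3}
$$

**Certified Unlearning.** The source dataset $\mathcal D$ has $n$ samples. A request $\mathcal D_u\subset\mathcal D$ has at most $m\le n/2$ samples, and $\mathcal D_r=\mathcal D\setminus\mathcal D_u$. The models $W^*$ and $W_r^*$ minimize $\mathcal L(\mathcal D,\cdot)$ and $\mathcal L(\mathcal D_r,\cdot)$. A mechanism $\mathcal U$ receives a request, a model and a surrogate dataset $\mathcal D_s$.

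**Definition 3.1** (after Sekhari et al., 2021). The mechanism is $(\epsilon,\delta)$-certified on $(\mathcal D,\mathcal D_s)$ if, for every request, the laws $P$ of $\mathcal U(\mathcal D_u,W^*,\mathcal D_s)$ and $Q$ of $\mathcal U(\emptyset,W_r^*,\mathcal D_s)$ satisfy $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

**Second-order unlearning.** Let $\bar H$ be the average of $\nabla^2\mathcal L(\mathcal D_r,\cdot)$ over the segment from $W^*$ to $W_r^*$. The two optimality conditions give

$$
W_r^*=W^*+\frac{|\mathcal D_u|}{n-|\mathcal D_u|}\,\bar H^{-1}\nabla\mathcal L(\mathcal D_u,W^*). \tag{4}
$$

**This work.** We must estimate $\bar H$ without knowing the source class proportions. Nothing about the source is stored at training time apart from $W^*$ and $n$.

## 4. Methodology

The mechanism recovers the class proportions, takes a Newton step with the reweighted surrogate, and adds noise. We use the following sampling model.

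**Assumption 4.1.** The source samples are i.i.d. from a distribution $\mu$ with class proportions $\pi$ and class conditionals $P_y$. Independently, $\mathcal D_s$ contains $N$ independent samples from a distribution $Q_y$ on $\mathcal X$ for each class $y$, and $KN\le n$. For known $\tau,\pi_0\ge0$,

$$
\sum_y\pi_y\,\mathrm{TV}(P_y,Q_y)\le\tau,\qquad \min_y\pi_y\ge\pi_0 .
$$

The choice $\pi_0=0$ is always allowed. An i.i.d. surrogate fits this model after conditioning on its labels and keeping $N$ samples per class.

**1. Proportion estimation.** Let $\widehat G_y$ and $\widehat H_y$ be the averages of $g_{W^*}(x,y)$ and $h_{W^*}(x)$ over the surrogate samples of class $y$. Define

$$
\widehat G(v)=\sum_yv_y\widehat G_y,\qquad \widehat H(v)=\lambda I+\sum_yv_y\widehat H_y .
$$

Let $\hat\pi$ minimize $\|\widehat G(v)+\lambda W^*\|_{2,1}$ over probability vectors $v$. This is a convex program in $K$ variables.

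**2. Model update.** Let $\widehat W_r$ be the right side of (4) with $\widehat H(\hat\pi)$ in place of $\bar H$. For an empty request, $\widehat W_r$ is the input model.

**3. Noise calibration.** Fix a failure probability $\zeta\in(0,1)$. With a sufficiently large constant $C$ depending only on $R$, set

$$
\eta=\tau+\sqrt{\frac{K\log(e/\zeta)}{N}},\qquad
\Delta=\frac{Cm}{\lambda n}\min\left\{1,\ \frac{\eta}{\lambda(\lambda+\pi_0)}+\frac m{\lambda n}\right\}. \tag{5}
$$

For $K=2$, replace $\lambda+\pi_0$ by $1$.

> **Algorithm 1: Unlearning with a Reweighted Surrogate**
>
> **Input:** request, model, surrogate, and public parameters $\Delta,\epsilon,\delta,n$.
> 1. Compute $\hat\pi$ and $\widehat W_r$.
> 2. Set $\sigma=\frac\Delta\epsilon\sqrt{2\ln(1.25/\delta)}$.
> 3. Return $\widehat W_r$ plus independent $\mathcal N(0,\sigma^2)$ noise in each entry.

The same $\sigma$ is used for every request, including the empty one.

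### 4.1. Theoretical Principles

The central fact is deterministic.

**Theorem 4.2.** *Let $W$ be any model and let $P_1,\dots,P_K$ be any distributions on $\mathcal X$. Put $G(v)=\sum_yv_y\,\mathbb E_{x\sim P_y}\,g_W(x,y)$. If probability vectors $\pi$ and $\pi'$ satisfy*

$$
\|G(\pi)+\lambda W\|_{2,1}\le r,\qquad\|G(\pi')+\lambda W\|_{2,1}\le r,
$$

*then $\mathrm{TV}(\pi,\pi')\le64R^2r/\lambda$.*

*Proof.* See Appendix A. ∎

The idea is as follows. If two different proportions fit the model, the bias coordinate shows that the classes gaining mass and the classes losing mass are almost never confused. Each of these two groups must then contribute almost no gradient by itself. We can therefore subtract mass from both groups, keeping the model nearly stationary, until a class in each group is empty. Regularization gives empty classes nearly equal weights, so the two groups are confused after all.

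**Theorem 4.3.** *Under Assumption 4.1, with probability at least $1-\zeta$ over $(\mathcal D,\mathcal D_s)$, we have $\mathrm{TV}(\hat\pi,\pi)\le C\eta/\lambda$, and every request of size at most $m$ satisfies $\|W_r^*-\widehat W_r\|_F\le\Delta$.*

*Proof.* See Appendix B. ∎

**Theorem 4.4.** *For $\epsilon,\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-certified on the event of Theorem 4.3.*

*Proof.* The two outputs are spherical Gaussians with standard deviation $\sigma$ and means at distance at most $\Delta$. For the stated $\sigma$, any such pair satisfies both inequalities of Definition 3.1 (Dwork & Roth, 2014, Theorem A.1). ∎

### 4.2. From Theory to Practice

***Comparison with the earlier bound.*** The derivation of (1) replaces empirical Hessians by population Hessians, which corresponds to $N\to\infty$. In that limit, under pure label shift, (5) is $O(m^2/(\lambda n)^2)$ even if $\mathrm{TV}(\mu,\nu)$ is close to one.

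For a general surrogate distribution $\nu$ with proportions $\pi^s$, one may take $\tau=2\,\mathrm{TV}(\mu,\nu)$. This follows from the identity $\pi_y(P_y-Q_y)=(\pi_yP_y-\pi^s_yQ_y)+(\pi^s_y-\pi_y)Q_y$. So when $K=2$ or $\pi_0=\Omega(1)$, the limit of (5) is at most a constant times (1). If some classes are rare and $\mathrm{TV}(\mu,\nu)$ is known to be small, (1) can be the smaller bound.

***Estimating the distance.*** Under pure label shift, $\mathrm{TV}(\mu,\nu)=\mathrm{TV}(\pi,\pi^s)$. Theorem 4.3 therefore gives a guaranteed replacement for the energy-based estimate.

**Corollary 4.5.** *If $\tau=0$, then with probability at least $1-\zeta$,*

$$
|\mathrm{TV}(\hat\pi,\pi^s)-\mathrm{TV}(\mu,\nu)|\le\frac C\lambda\sqrt{\frac{K\log(e/\zeta)}N}.
$$

***What the model does not reveal.*** The population minimizer does not determine the feature distribution. If labels are uniform and independent of the features, it is $W=0$ for every feature distribution. The bias coordinate is also needed in Theorem 4.2. Without it, take $d=1$, let $P_1$ be uniform on $\{\pm1\}$, and let $P_2$ be the point mass at $0$. Then $W=0$ is optimal for all class proportions.

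## 5. Lower Bounds

Call a radius $\Delta$ *achievable* if some estimator $\widehat W(W^*,\mathcal D_u,\mathcal D_s)$ satisfies $\|\widehat W-W_r^*\|_F\le\Delta$ with probability at least $2/3$. This must hold for all distributions obeying Assumption 4.1 and all rules for choosing the request. The estimator may be randomized, knows all numerical parameters, and need not be certified.

**Theorem 5.1.** *For each $K\ge3$ there are $c,\lambda_0>0$ with the following property. Fix $d\ge6$, $R\ge200$, $\lambda\le\lambda_0$, $\pi_0\le1/(10K)$, $\tau\in[0,1]$ and $N\ge1$. Put $\ell=\log(1/\lambda)$ and*

$$
\eta_*=\begin{cases}\tau/\ell,&K\in\{3,4\},\\[2pt] \max\{\tau/\ell,\ 1/(\ell^2\sqrt N)\},&K\ge5.\end{cases}
$$

*If $m\ge1$ and $m/n$ is sufficiently small in terms of these parameters, every achievable radius satisfies*

$$
\Delta\ge\frac{c\,m}{\lambda n}\min\left\{1,\ \frac{\eta_*}{\lambda(\lambda+\pi_0)}\right\}.
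$$

*Moreover, every estimator of $\pi$ from the same inputs has, on some admissible instance, total variation error at least $c\min\{1,\eta_*/\lambda\}$ with probability greater than $1/3$.*

*Proof.* See Appendix C. ∎

Together with Theorem 4.3, this proves (2). It also shows that $\hat\pi$ is optimal up to logarithms for fixed $K\ge5$.

***The instances.*** Two classes of total mass $t\asymp\lambda+\pi_0$ are confused with each other and almost never with the rest. They supply all the data curvature in one direction. We move mass $\theta$ into this pair from well-separated classes, which changes that curvature by the relative amount $\theta/t$. The population minimizer stays exactly fixed if the class conditionals move by only $\widetilde O(\lambda\theta)$. With three classes, this movement fits within the budget $\tau$. With five, it can be absorbed in the label noise of a second confused pair, where detecting it takes $\widetilde\Omega((\lambda\theta)^{-2})$ samples.

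***The cost of unknown proportions.*** If $\pi$ were given, the proof of Theorem 4.3 with $\hat\pi=\pi$ would remove the factor $1/(\lambda+\pi_0)$ for every $K$. That factor is therefore caused by having to infer the proportions.

## 6. Conclusion

For softmax regression, label shift can be removed from a surrogate-based certificate using only the trained model. The remaining error is given by (2), and no estimator improves it by more than logarithmic factors.

Several questions remain. The lower bound is asymptotic in $n/m$ and concerns the radius $\Delta$, so it does not address the further dimension factor in the norm of the Gaussian noise. We do not determine the optimal dependence on $K$ or $R$, or on $N$ when $K\le4$. The bounds are worst-case and require large surrogates when $\lambda$ is small, and we report no experiments.

## Impact Statement

Theorem 4.2 also describes a leak. Anyone with a classifier's weights, its regularization constant and enough labeled examples can estimate the class frequencies of its training set. This matters when those frequencies are sensitive.

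## References

- Ahmed, S. M., et al. Towards source-free machine unlearning. CVPR, 2025. arXiv:2508.15127.
- Bach, F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. IEEE S&P, 2022.
- Basaran, U. Y., Ahmed, S. M., Roy-Chowdhury, A., and Güler, B. A certified unlearning approach without access to source data. ICML, 2025. arXiv:2506.06486.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy.* 2014.
- Fang, C., He, H., Long, Q., and Su, W. J. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.
- Garg, S., Wu, Y., Balakrishnan, S., and Lipton, Z. C. A unified view of label shift estimation. NeurIPS, 2020.
- Guo, C., Goldstein, T., Hannun, A., and van der Maaten, L. Certified data removal from machine learning models. ICML, 2020.
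- Jaakkola, T. and Haussler, D. Probabilistic kernel regression models. AISTATS, 1999.
- Lipton, Z. C., Wang, Y.-X., and Smola, A. Detecting and correcting for label shift with black box predictors. ICML, 2018.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- Radić, L., Singhal, V., and Sanyal, A. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- Sekhari, A., Acharya, J., Kamath, G., and Suresh, A. T. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
- Xie, J., Zhang, L., and Li, S. Efficient machine unlearning with minimax optimality. arXiv:2604.05669, 2026.
- Zhu, B., Cui, J., Sun, Q., and Zhang, H. Generalized logit adjustment: Improved fine-tuning by mitigating label bias in foundation models. arXiv:2310.08106, extended version of a NeurIPS 2023 paper.

## Appendix A. Stability of the Class Proportions (Proof of Theorem 4.2)

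Write $\mathbb E_y$ for expectation under $P_y$. For $A\subseteq[K]$, let $F(v,A)=\sum_yv_y\,\mathbb E_y\sum_{k\in A}p_k(x)$. Row $k$ of $G(v)$ and its first entry are

$$
G(v)_k=\sum_yv_y\,\mathbb E_y[p_k(x)x]-v_k\,\mathbb E_k[x],\qquad G(v)_{k1}=F(v,\{k\})-v_k. \tag{6}
$$

**Lemma A.1.** *Let $v\in\mathbb R^K$ be nonnegative. If $\|G(v)+\lambda W\|_{2,1}+R(v_j+v_k)\le\lambda/R$, then $p_k(x)\le3p_j(x)$ on $\mathcal X$.*

*Proof.* Assume $j\ne k$, and put $E=G(v)+\lambda W$ and $z=w_k-w_j$. By (6),

$$
\langle E_k-E_j,z\rangle=\lambda\|z\|^2+\sum_yv_y\,\mathbb E_y[(p_k-p_j)\langle z,x\rangle]-v_k\,\mathbb E_k\langle z,x\rangle+v_j\,\mathbb E_j\langle z,x\rangle .
$$

The sum is nonnegative because $\langle z,x\rangle=\log(p_k/p_j)$. Hence $\lambda\|z\|\le\|E\|_{2,1}+R(v_j+v_k)\le\lambda/R$, and $\log(p_k/p_j)\le1$. ∎

**Lemma A.2.** *Let $q,q'$ be probability vectors supported in $S$ and $S^c$ respectively, with $\|G(q)-G(q')\|_{2,1}\le\xi$. Then:*

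1. *$F(q,S^c)+F(q',S)\le\xi$;*
2. *$q(A)\le F(q,A)+\xi$ for every $A\subseteq S$;*
3. *$\|G(q)\|_{2,1}\le2R\xi$ and $\|G(q')\|_{2,1}\le2R\xi$.*

*Proof.* Summing the first entries of the rows $k\in A$ of $G(q')-G(q)$ gives

$$
F(q',A)+q(A)-F(q,A)\le\xi .
$$

This proves part 2, and $A=S$ proves part 1.

For $k\notin S$, (6) gives $\|G(q)_k\|\le RF(q,\{k\})$. For $k\in S$, it gives $\|G(q)_k\|\le\|G(q)_k-G(q')_k\|+RF(q',\{k\})$. Summing and using part 1 yields $\|G(q)\|_{2,1}\le\xi+R\xi\le2R\xi$, since $R\ge1$. The bound for $q'$ is symmetric. ∎

**Proof of Theorem 4.2.** Let $\theta=\mathrm{TV}(\pi,\pi')$ and suppose that $\theta>64R^2r/\lambda$. Put $t=\lambda/(4R^2)$ and $\xi=2r/\theta$, so that $r\le\xi\le t/8$. Let $T=\{k:\pi_k\le t\}$ be the set of light classes.

Write $\pi'-\pi=\pm\theta(q-q')$, where $q,q'$ are probability vectors supported in complementary sets $S,S^c$. Choose the sign, and with it the naming of the two sides, so that $|T\cap S|\le|T\setminus S|$. The hypotheses give $\|G(q)-G(q')\|_{2,1}\le\xi$, so Lemma A.2 applies.

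*Step 1: $q$ puts little mass on light classes.* For $j,k\in T$ we have $r+R(\pi_j+\pi_k)\le4Rt=\lambda/R$, so $p_k\le3p_j$ by Lemma A.1. Match $T\cap S$ injectively into $T\setminus S$. Parts 2 and 1 of Lemma A.2 then give

$$
q(T)\le F(q,T\cap S)+\xi\le3F(q,S^c)+\xi\le4\xi .
$$

Let $\bar q$ be $q$ with its entries in $T$ set to zero. Its mass is at least $1/2$. By part 3 and (3), $\|G(\bar q)\|_{2,1}\le2R\xi+2R\cdot4\xi=10R\xi$.

*Step 2: empty one class on each side.* Let $a$ and $a'$ be the largest numbers with $a\bar q\le\pi$ and $a'q'\le\pi$ entrywise. Then $a\le2$ and $a'\le1$. There are $k\in S\setminus T$ and $j\notin S$ with $aq_k=\pi_k$ and $a'q'_j=\pi_j$. In particular,

$$
q_k\ge\pi_k/2>t/2. \tag{7}
$$

Since the supports of $\bar q$ and $q'$ are disjoint, $v=\pi-a\bar q-a'q'$ is nonnegative and $v_j=v_k=0$. Also,

$$
\|G(v)+\lambda W\|_{2,1}\le r+20R\xi+2R\xi\le23R\xi\le\lambda/R .
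$$

*Step 3: the two classes are confused.* Lemma A.1 applied to $v$ gives $p_k\le3p_j$. By Lemma A.2,

$$
q_k\le F(q,\{k\})+\xi\le3F(q,S^c)+\xi\le4\xi\le t/2 ,
$$

which contradicts (7). ∎

## Appendix B. Upper Bound for the Reweighted Update (Proof of Theorem 4.3)

In this appendix, $c,C>0$ depend only on $R$ and may change between lines. Put $\Lambda=\log(e/\zeta)$. We use two standard facts.

**(F1)** If $Z_i$ are independent centered vectors in a Euclidean space with $\|Z_i\|\le b_i$, then $\|\sum_iZ_i\|\le C(\Lambda\sum_ib_i^2)^{1/2}$ with probability at least $1-\zeta/5$. This follows from the second moment and McDiarmid's inequality.

**(F2)** (Maurer, 2016.) Let $\mathcal F$ be a class of vector-valued functions, let each $\psi_i$ be $L$-Lipschitz in the Euclidean norm, and let $s_i,s_{ij}$ be independent uniform signs. Then

$$
\mathbb E\sup_{f\in\mathcal F}\sum_is_i\psi_i(f(x_i))\le\sqrt2L\;\mathbb E\sup_{f\in\mathcal F}\sum_{i,j}s_{ij}f_j(x_i).
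$$

**Lemma B.1.** *If $\eta\le c\lambda$, then with probability at least $1-\zeta$,*

$$
\|\widehat G(\pi)+\lambda W^*\|_{2,1}\le C\eta,\qquad\|\widehat H(\pi)-\nabla^2\mathcal L(\mathcal D,W^*)\|_{\rm op}\le C\eta .
$$

*Proof.* We compare the source sample with $\mu$, then $P_y$ with $Q_y$, and then $Q_y$ with the surrogate sample.

*Source sampling.* Let $\bar W$ minimize $\mathcal L(\mu,\cdot)$. Strong convexity and (F1) give

$$
\|W^*-\bar W\|_F\le\|\nabla\mathcal L(\mathcal D,\bar W)\|_F/\lambda\le C\sqrt{\Lambda/n}\,/\lambda\le1 .
$$

For $a,b\in\mathbb R^K$ with $\|a\|\le R$ and $p=\mathrm{softmax}(b)$, define

$$
\phi_1(a,b,y)=\langle a,p-e_y\rangle,\qquad\phi_2(a,b,y)=\mathrm{Var}_{k\sim p}[a_k].
$$

Both are bounded by $C$ and $C$-Lipschitz in $(a,b)$. Indeed, the gradients of $\phi_1$ in $a$ and $b$ have norms at most $2$ and $R$, and the gradient of $\phi_2$ in $a$ has norm at most $2R$. The derivative of $\phi_2$ in $b$ along $z$ is $\mathbb E_p[(a-\mathbb E_pa)^2(z-\mathbb E_pz)]$, which is at most $2R^2\|z\|$ in absolute value. Extend both functions to all $a$ by projecting onto the ball.

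Apply (F2) to the maps $x\mapsto(Vx,(W-\bar W)x)$ with $\|V\|_F\le1$ and $\|W-\bar W\|_F\le1$, absorbing the shift $\bar Wx_i$ and the label into $\psi_i$. By Cauchy–Schwarz, the expectation on the right of (F2) is at most $2R\sqrt{Kn}$. Symmetrization and McDiarmid's inequality then show that, with probability at least $1-2\zeta/5$, the empirical and population means of $\phi_1(Vx,Wx,y)$ and $\phi_2(Vx,Wx,y)$ differ uniformly by at most

$$
C\sqrt{K\Lambda/n}\le C\sqrt{\Lambda/N}.
$$

Take $W=W^*$ and the supremum over $V$. This bounds the difference of the gradients in Frobenius norm and the difference of the Hessians in operator norm.

*Conditional shift.* By (3), replacing each $P_y$ with $Q_y$ at fixed proportions $\pi$ changes the gradient by at most $4R\tau$ in $\|\cdot\|_{2,1}$. It changes the Hessian by at most $2R^2\tau$ in operator norm.

*Surrogate sampling.* The surrogate is independent of $W^*$. By (3), each $g_{W^*}$ and $h_{W^*}$ has Frobenius norm at most $C$. Two applications of (F1), with weights $\pi_y/N$, bound both sampling errors by $C\sqrt{\Lambda/N}$ in Frobenius norm.

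Add the three errors, and use $\nabla\mathcal L(\mathcal D,W^*)=0$ and $\|\cdot\|_{2,1}\le\sqrt K\|\cdot\|_F$. ∎

**Proof of Theorem 4.3.** Stationarity gives $\|\lambda W^*\|_F\le2R$, so $\|\nabla\mathcal L(\mathcal D_u,W^*)\|_F\le4R$. By (4),

$$
\|W_r^*-W^*\|_F\le\frac{8Rm}{\lambda n},\qquad\|W_r^*-\widehat W_r\|_F\le\frac{8Rm}n\,\|\bar H^{-1}-\widehat H(\hat\pi)^{-1}\|_{\rm op}. \tag{8}
$$

Both Hessians dominate $\lambda I$, so the last norm is always at most $1/\lambda$. This proves the theorem when $\eta>c\lambda$, since then $C\eta/\lambda\ge1$ and the minimum in (5) is at least a constant.

Otherwise, work on the event of Lemma B.1, which does not involve the request. The residual of $\hat\pi$ is at most that of $\pi$. Theorem 4.2, applied to the empirical class conditionals of the surrogate, gives $\mathrm{TV}(\hat\pi,\pi)\le C\eta/\lambda$.

Let $\varrho$ be the second argument of the minimum in (5), and note that $\eta/\lambda\le2\varrho$. By the bound $1/\lambda$ above, we may assume that $\varrho$ is below a small constant. Write $A\approx B$ if $e^{-C\varrho}B\preceq A\preceq e^{C\varrho}B$. We claim that

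$$
\widehat H(\hat\pi)\approx\widehat H(\pi)\approx\nabla^2\mathcal L(\mathcal D,W^*)\approx\nabla^2\mathcal L(\mathcal D_r,W^*)\approx\bar H. \tag{9}
$$

*First relation.* Since $0\preceq\widehat H_y\preceq R^2I$, we have $(\lambda+\pi_0)\widehat H_y\preceq R^2\widehat H(\pi)$. Therefore

$$
\pm\big(\widehat H(\hat\pi)-\widehat H(\pi)\big)\preceq\frac{2R^2\,\mathrm{TV}(\hat\pi,\pi)}{\lambda+\pi_0}\,\widehat H(\pi).
$$

For $K=2$, write $\hat\pi-\pi=\pm\theta(e_1-e_2)$ with $\theta\ge0$. Part 1 of Lemma A.2 gives $\theta(\widehat{\mathbb E}_1p_2+\widehat{\mathbb E}_2p_1)\le C\eta$, where $\widehat{\mathbb E}_y$ averages over surrogate class $y$. Since $\mathrm{tr}\,h_{W^*}\le2R^2p_1p_2$, we get $\|\widehat H(\hat\pi)-\widehat H(\pi)\|_{\rm op}\le C\eta$. This is a relative error of at most $C\eta/\lambda$.

*Second and third relations.* The differences have operator norms at most $C\eta$ and $R^2m/n$, and all the matrices dominate $\lambda I$.

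*Fourth relation.* We use generalized self-concordance, as in Bach (2010). Moving $W$ by Frobenius distance $s$ multiplies each $p_k(x)$ by a factor in $[e^{-2Rs},e^{2Rs}]$. Because $\mathrm{Var}_p[a]=\min_z\sum_kp_k(a_k-z)^2$, the Hessian changes by at most the same factor in the positive semidefinite order. Now apply the first bound in (8).

Inverting (9) gives $\|\bar H^{-1}-\widehat H(\hat\pi)^{-1}\|_{\rm op}\le C\varrho/\lambda$, and (8) completes the proof. ∎

## Appendix C. Indistinguishable Sources (Proof of Theorem 5.1)

Here constants depend only on $K$, and $\lambda$ is sufficiently small. We write $f_1,\dots,f_d$ for the standard basis of the feature space and pad feature vectors with zeros.

### C.1. A Common Template

**Lemma C.1.** *Let $M$ be a distribution on a finite subset of $\mathcal X$. Attach to each point a vector $\alpha(x)\in\mathbb R^K$ whose entries sum to zero. Put $W=\sum_x\alpha(x)x^\top$, let $p$ be its predictions, and suppose that*

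$$
\mu(x,y)=M(x)p_y(x)+\lambda\alpha_y(x) \tag{10}
$$

*is nonnegative. Then $\mu$ is a distribution with feature marginal $M$, and $W$ minimizes $\mathcal L(\mu,\cdot)$.*

*Proof.* Summing (10) over $y$ gives $M(x)$. Hence $\mathbb E_\mu g_W=\sum_x(M(x)p(x)-\mu(x,\cdot))x^\top=-\lambda W$. ∎

Each instance consists of two distributions $\mu_0,\mu_1$ of the form (10), with the same $\alpha$ and $W$ but different marginals $M_0,M_1$. Write $\pi^i$ and $P_y^i$ for their proportions and conditionals. Put

$$
t=3(\lambda+\pi_0)\le\tfrac18,\qquad0<\theta\le t,\qquad t_i=t+i\theta .
$$

There are three *probe points*, at which $\alpha=0$. The central point $x_T$ has mass $t_i(1-\lambda/t)$, and each of $x_T\pm f_5$ has mass $t_i\lambda/(2t)$. All support points other than $x_T\pm f_5$ lie in the span of $f_1,\dots,f_4$, so $Wf_5=0$. We will also have $w_1=w_2$ and $p_*:=p_1(x_T)\in[0.49,0.5]$. In particular, $\pi_1^i,\pi_2^i\ge0.49\,t>\pi_0$.

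The request will consist of copies of the sample $(x_T+f_5,1)$. Let $V=(e_1-e_2)f_5^\top/\sqrt2$. Only the points $x_T\pm f_5$ have $Vx\neq0$, and at those points $(\mathrm{diag}\,p-pp^\top)(e_1-e_2)=p_*(e_1-e_2)$. Thus

$$
\nabla^2\mathcal L(\mu_i,W)\,V=\lambda(1+p_*t_i/t)\,V .
$$

The regularized gradient $g=g_W(x_T+f_5,1)+\lambda W$ satisfies $\langle V,g\rangle=-1/\sqrt2$. Consequently,

$$
z_i:=\langle V,\nabla^2\mathcal L(\mu_i,W)^{-1}g\rangle=\frac{-1}{\sqrt2\,\lambda(1+p_*t_i/t)},\qquad|z_0-z_1|\ge\frac{\theta}{9\lambda t}. \tag{11}
$$

### C.2. An Instance with Small Conditional Shift

**Lemma C.2.** *For $K\ge3$, the template can be realized with all proportions greater than $\pi_0$, with $\mathrm{TV}(\pi^0,\pi^1)\ge\theta/2$, and with*

$$
\sum_y\pi_y^0\,\mathrm{TV}(P_y^0,P_y^1)=O(\theta\lambda\ell).
$$

*Proof.* Let $J=K-2$ and $u=(-1,-1,2/J,\dots,2/J)$. Take $x_T=(1,-5)$ and one further point $x_B=(1,1)$, with $M_i(x_B)=1-t_i$ and $\alpha(x_B)=\beta u$. The logits are $2\beta u$ at $x_B$ and $-4\beta u$ at the probe points.

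Put $\omega=2\beta(1+2/J)$, so that $p_1(x_B)=1/(2+Je^\omega)$. Choose the unique $\beta>0$ with

$$
(1-t_1)\,p_1(x_B)=\lambda\beta .
$$

We have $\beta\le\ell$, since otherwise the left side would be below $\lambda^2$. Hence $e^{-\omega}/K\le p_1(x_B)\le2\lambda\ell$. It follows that $p_y(x_T)\le e^{-2\omega}\le\lambda$ for $y\ge3$, and so $p_*\ge0.49$.

For $y\in\{1,2\}$, (10) gives $\mu_1(x_B,y)=0$ and $\mu_0(x_B,y)=\theta p_1(x_B)$. All masses are therefore nonnegative. The conditionals $P_y^0$ and $P_y^1$ are proportional away from $x_B$, so $\pi_y^0\,\mathrm{TV}(P^0_y,P^1_y)\le2\theta\lambda\ell$.

For $y\ge3$, we have $p_y(x_B)\ge1/K$, so $\pi_y^i\ge1/(2K)$. The conditional $P_y^i$ mixes a fixed distribution on the probe points with the point mass at $x_B$, at odds

$$
\frac{t_i\,p_y(x_T)}{(1-t_i)p_y(x_B)+2\lambda\beta/J}.
$$

These odds differ by $O(\theta\lambda)$ between $i=0$ and $i=1$, and so do the conditionals.

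Finally, the total mass of classes 1 and 2 changes by $2\theta(p_*-p_1(x_B))\ge\theta/2$. ∎

### C.3. An Instance That Surrogate Samples Cannot Resolve

**Lemma C.3.** *For $K\ge5$, the template can be realized with all proportions greater than $\pi_0$, with $\mathrm{TV}(\pi^0,\pi^1)\ge\theta/2$, and with $\chi^2(P_y^1\,\|\,P_y^0)=O(\theta^2\lambda^2\ell^4)$ for every $y$.*

*Proof.* Let $J=K-4$ and $\bar e=\frac1J\sum_{k\ge5}e_k$. Define

$$
u=4\bar e-e_1-e_2-e_3-e_4,\qquad v=2\bar e-e_3-e_4,\qquad s=e_3-e_4,
$$

$$
x_A=(1,1,0),\quad x_B=(1,-1,1),\quad x_S=(1,-4,85),\quad x_T=(1,2,-89),\quad x_Z=(1,-1,178),
$$

$$
W=2\ell\,vx_A^\top+\tfrac{\ell}{30}\,ux_B^\top+12\ell\,sf_4^\top .
$$

The support is listed below. The last column gives the logits of classes $1$ and $2$, class $3$, class $4$, and the classes $y\ge5$, in that order.

| Point | Mass $M_i$ of each point | $\alpha$ | Logits |
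|---|---|---|---|
| $x_A\pm f_4$ | $2\lambda\ell/p_3(x_A+f_4)$ | $\ell(v\mp s)$ | $0;\ (-4\pm12)\ell;\ (-4\mp12)\ell;\ 8\ell/J$ |
| $x_B$ | $\lambda\ell/(30\,p_1(x_B))$ | $\ell u/30$ | $-\frac\ell{10};\ -\frac\ell{10};\ -\frac\ell{10};\ \frac{2\ell}{5J}$ |
| $S_\pm=x_S\pm\frac{f_4}{12\ell}$ | $(1-2i\theta)/4$ | $\pm84\ell^2s$ | $-3\ell;\ 3\ell\pm1;\ 3\ell\mp1;\ 0$ |
| probe points | as in Section C.1 | $0$ | $3\ell;\ -3\ell;\ -3\ell;\ 0$ |
| $x_Z$ | the remainder | $0$ | $-6\ell;\ -6\ell;\ -6\ell;\ 24\ell/J$ |

*Validity.* The first three rows contribute $2\ell vx_A^\top-2\ell sf_4^\top$, $\frac\ell{30}ux_B^\top$ and $14\ell sf_4^\top$ to $\sum_x\alpha(x)x^\top$. These sum to $W$.

Since $p_3(x_A+f_4)\ge1/K$ and $p_1(x_B)\ge\sqrt\lambda/K$, the first two rows have total mass $O(\sqrt\lambda\,\ell)$. The remainder at $x_Z$ is therefore at least $1/4$, and it does not depend on $i$.

In the first two rows, each negative entry of $\lambda\alpha$ exactly cancels the corresponding $M_i(x)p_y(x)$. Thus label 3 has zero mass at $x_A+f_4$, label 4 has zero mass at $x_A-f_4$, and labels 1 to 4 have zero mass at $x_B$. At $S_\pm$ we have $p_3,p_4\ge0.1$, while $\lambda\alpha=O(\lambda\ell^2)$. So (10) is nonnegative.

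The logits give $p_*\ge0.49$. Classes 3 and 4 each have mass at least $1/6$, and each class $y\ge5$ has mass at least $1/(4K)$. The total mass of classes 1 and 2 changes by at least $2\theta(p_*-\lambda^6)\ge\theta/2$.

*Divergence.* Fix $y$ and let $L(x)=\mu_1(x,y)/\mu_0(x,y)$ on the common support. Its values are:

- $1$ in the first, second and last rows;
- $1+\theta/t$ at the probe points;
- $1-2\theta$ at $S_\pm$, with an additional error $O(\theta\lambda\ell^2)$ if $y\in\{3,4\}$.

Thus $L\ge1/2$, and any two values of $L$ differ by $O(\theta/t)=O(\theta/\lambda)$. For every real $b$,

$$
\chi^2(P_y^1\,\|\,P_y^0)=\frac{\mathrm{Var}_{P_y^0}(L)}{(\mathbb E_{P_y^0}L)^2}\le4\,\mathbb E_{P_y^0}(L-b)^2 .
$$

For $y\in\{1,2\}$, take $b=1+\theta/t$. The table and the cancellations show that label $y$ has joint mass $O(\lambda^6)$ off the probe points. Its conditional mass there is $O(\lambda^5)$, so the divergence is $O(\theta^2\lambda^3)$.

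For $y\in\{3,4\}$, take $b=1-2\theta$. The points $S_\pm$ contribute $O(\theta^2\lambda^2\ell^4)$. The other points have conditional mass $O(\lambda^6)$ and contribute $O(\theta^2\lambda^4)$.

For $y\ge5$, take $b=1$. The conditional mass is $O(\lambda^3)$ at $S_\pm$ and $O(t\lambda^3)$ at the probe points. The divergence is $O(\theta^2\lambda^3+\theta^2\lambda^3/t)=O(\theta^2\lambda^2)$. ∎

### C.4. From Equal Minimizers to Indistinguishable Trained Models

Equal population minimizers are not enough, because on a known finite support the exact value of $W^*$ could reveal the sample counts. We prevent this by placing a very small mass at random locations.

**Lemma C.4.** *Take either instance above. For every sufficiently small $\gamma>0$, there are random distributions $\tilde\mu_0,\tilde\mu_1$, always satisfying $\mathrm{TV}(\tilde\mu_i,\mu_i)\le\gamma$, with the following property. If one draws $\tilde\mu_i$ and then $\mathcal D\sim\tilde\mu_i^{\,n}$, the total variation distance between the two laws of $W^*$ tends to zero as $n\to\infty$.*

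*Proof.* Let $\mathcal V$ be the space of matrices whose rows sum to zero. It contains every cross-entropy gradient and hence every minimizer.

*Step 1: separate the rows.* Remove marginal mass $\gamma$ from $x_T$. Place mass $\gamma/4$ at each of $f_1\pm f_6$, with $\alpha=\pm a/2$. Here $a\in\mathbb R^K$ has distinct entries summing to zero and is small enough to keep (10) nonnegative. The model becomes $W_0=W+af_6^\top$, and its predictions on the original support are unchanged. Mass $\gamma/2$ remains to be placed.

*Step 2: moving samples can produce every gradient direction.* We claim that the derivatives $\partial_{x_j}g_{W_0}(x,y)$, over $j\ge2$, all labels $y$ and all $x\in\mathcal X$ with $\|x\|<R$, span $\mathcal V$.

Suppose that $U\in\mathcal V$ is orthogonal to all of them. Then $\langle p(x)-e_y,Ux\rangle$ is constant in $x$ for each $y$. Subtracting these identities for pairs of labels, and using $U\in\mathcal V$, shows that $Ux$ is a constant vector $b$. It follows that $\langle p(x),b\rangle$ is a constant $b_0$. Along the line $x=f_1+sf_6$, this says that

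$$
\sum_k(b_k-b_0)\exp\big((W_0f_1)_k+sa_k\big)=0
$$

for all $s$ in an interval. The $a_k$ are distinct, so every $b_k$ equals $b_0$. Since the entries of $b$ sum to zero, $b=0$ and $U=0$.

Choose finitely many locations whose derivatives span $\mathcal V$, and spread the remaining mass $\gamma/2$ over them with $\alpha=0$. Each location carries $K$ labeled atoms of positive mass. By Lemma C.1, $W_0$ is the minimizer for both $i=0$ and $i=1$.

*Step 3: randomize the minimizer.* Freeze the vector $q_i$ of masses of all labeled atoms. Let the atoms added in Step 2 move independently within $\mathcal X$, and call their positions $X$. At the base point, the derivative of the population gradient with respect to $X$ is onto $\mathcal V$.

The implicit function theorem therefore gives a closed ball $\mathcal B\subset\mathcal V$ around $W_0$ and smooth maps $X_0,X_1$, defined near $\mathcal B$, with the following property. For each $U\in\mathcal B$, the distribution with masses $q_i$ and positions $X_i(U)$ has minimizer $U$. Draw $U$ uniformly from $\mathcal B$, and let $\tilde\mu_i$ be this distribution. It differs from $\mu_i$ only by the relocation of mass $\gamma$.

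*Step 4: pass to samples.* The empirical frequencies $\hat q$ of the labeled atoms are independent of $U$ and converge to $q_i$ in probability. We have $W^*=\Psi_i(\hat q,U)$, where $\Psi_i$ is smooth by the implicit function theorem and strong convexity. Moreover, $\Psi_i(q_i,U)=U$. Hence $\Psi_i(\hat q,\cdot)$ tends to the identity in $C^1(\mathcal B)$ as $\hat q\to q_i$.

A map within $\iota<1/2$ of the identity in $C^1(\mathcal B)$ is injective, because $\mathcal B$ is convex. Its Jacobian determinant tends uniformly to one as $\iota\to0$, and its image lies within distance $\iota$ of $\mathcal B$. By change of variables, the image of the uniform law on $\mathcal B$ tends to that same law in total variation. Averaging over $\hat q$ shows that the law of $W^*$ converges in total variation to the uniform law on $\mathcal B$, for both values of $i$. ∎

### C.5. Completing the Proof

It suffices to prove the bounds separately for the two candidates for $\eta_*$. In world $i\in\{0,1\}$, the source distribution is the random $\tilde\mu_i$ of Lemma C.4. Below, $o(1)$ and convergence refer to letting $m/n\to0$ and then $\gamma\to0$. The first limit forces $n\to\infty$, so $KN\le n$ eventually. For small $\gamma$, all proportions of $\tilde\mu_i$ exceed $\pi_0$, and its conditionals are uniformly within $o(1)$ of the $P^i_y$.

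*The case $\eta_*=\tau/\ell$.* Assume $\tau>0$, since otherwise there is nothing to prove. Use Lemma C.2 with $\theta=\min\{t,c_0\eta_*/\lambda\}$ for a small constant $c_0$. Take $Q_y=P_y^1$ in both worlds. The conditional shift is at most $\tau/2+o(1)\le\tau$. The surrogate has the same law in both worlds and is independent of $W^*$.

*The case $\eta_*=1/(\ell^2\sqrt N)$.* Use Lemma C.3 with $\theta=\min\{t,c_0\eta_*/\lambda\}$. Let the $Q_y$ be the conditionals of $\tilde\mu_i$, so that there is no conditional shift. Except with probability $o(1)$, the surrogate can be coupled to equal a sample from the $P_y^i$ that is independent of $W^*$. The laws of these two samples have Kullback–Leibler divergence at most

$$
N\sum_y\chi^2(P_y^1\,\|\,P_y^0)=O(c_0^2).
$$

By Pinsker's inequality, they are within $1/10$ in total variation when $c_0$ is small.

*The inputs are close.* In both cases, request $m$ copies of $(x_T+f_5,1)$ if $\mathcal D$ contains that many, and nothing otherwise. This atom has fixed positive mass, so the copies exist with probability $1-o(1)$. By Lemma C.4, the two laws of $(W^*,\mathcal D_u,\mathcal D_s)$ are within $1/10+o(1)$ in total variation. Hence no test is correct with probability $2/3-o(1)$ in both worlds.

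*The targets are far apart.* In world $i$, the empirical distributions of $\mathcal D$ and $\mathcal D_r$ converge in probability to $\mu_i$ in total variation. By (3) and strong convexity, $W^*$ and $W_r^*$ converge to $W$, and $\bar H$ converges to $\nabla^2\mathcal L(\mu_i,W)$. Then (4) and (11) give

$$
\frac nm\,\langle V,W_r^*-W^*\rangle\to z_i\quad\text{in probability.}
$$

Suppose that a radius $\Delta\le\frac m{3n}|z_0-z_1|$ were achievable. Its guarantee holds for every realization of $\tilde\mu_i$, and hence on average. Rounding $\frac nm\langle V,\widehat W-W^*\rangle$ to the nearer of $z_0,z_1$ would then identify each world with probability $2/3-o(1)$, a contradiction. Therefore

$$
\Delta>\frac{m\,\theta}{27\lambda n\,t}\ge\frac{c\,m}{\lambda n}\min\left\{1,\frac{\eta_*}{\lambda(\lambda+\pi_0)}\right\}.
$$

*Estimating the proportions.* Build the instances with $\pi_0=1/(10K)$. They remain admissible for every smaller $\pi_0$, and now $t$ is at least a constant. The proportions in the two worlds are within $\gamma$ of $\pi^0$ and $\pi^1$, which are at distance at least $\theta/2$. An estimator with error below $\theta/5$ and success probability at least $2/3$ would again distinguish the worlds. Since $\theta=\min\{t,c_0\eta_*/\lambda\}$, the last claim of the theorem follows. ∎
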